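# Almost Instance-Optimal Active Learning of Convex Classes on Median Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many label queries are needed to learn a labelling of a graph whose classes are all geodesically convex. A learner that is correct for any number of classes has to query a hull set of every class. The sum $s$ of the hull numbers of the classes is therefore a lower bound for each individual labelling. We prove that this bound is almost attained on median graphs, which include trees, grids and hypercubes: a deterministic learner needs only $s\cdot 2^{O(\sqrt{\log s})}\log^3(2d)$ queries, where $d$ is the diameter. For $k$ classes on a median graph with hull number $h$, we also obtain $O(kh\log(hd)\log(khd))$ queries. The factor $kh$ is necessary on some median graphs, which disproves a multi-class bound suggested by Thiessen and Gärtner. These learners are not computationally efficient. For grids, we give a randomised polynomial-time learner that uses $k\cdot\mathrm{polylog}(kd)$ queries with high probability.

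## 1 Introduction

We show that, on median graphs, learning convex classes takes few more queries than verifying them. Thiessen and Gärtner [2021] proposed geodesic convexity as a replacement for the small-cut assumption in active node classification. Their theory concentrates on two classes. For partial cubes with hull number $h$ and diameter $d$, it gives the query complexity $\Theta(h+\log d)$. The networks that motivate the assumption, however, contain thousands of convex communities. For $k$ classes, Thiessen and Gärtner prove a bound through shortest path covers, which is exponential in the dimension of a grid. They also suggest a bound that reads $O(h+k^2\log d)$ on bipartite graphs.

A quadratic term is natural, because every two classes may share a boundary. Label each vertex of a hypercube by the position of its first one among the first $k-1$ coordinates, and use a $k$-th label if there is none. All pairs of classes are adjacent, and together the classes fix $\Theta(k^2)$ coordinates. Yet this labelling can be *verified* with $2k$ queries, namely two opposite corners of each class. In general, verification takes
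$$s(\lambda)=\sum_{\text{classes }C\text{ of }\lambda}h(C)$$
queries, where $h(C)$ is the least number of vertices with convex hull $C$.

Our main result is that, on every median graph, every convex labelling $\lambda$ can be *learned* with $s(\lambda)^{1+o(1)}\cdot O(\log^3(2d))$ queries. The learner knows neither $s(\lambda)$ nor the number of classes, and any correct learner in this setting needs $s(\lambda)$ queries on the same labelling. The result concerns queries, not running time. Its proof has two parts. First, a convex labelling of a median graph can be encoded with roughly $s(\lambda)$ bits, although a single vertex may take $d$ bits to write down. Second, a weighted majority learner can be made to pay roughly the sum of the description length and the verification cost, where generic methods pay their product.

Section 2 collects the properties of median graphs that we need. Section 3 contains the upper bounds, the lower bounds and an efficient learner for grids. We discuss earlier work in Section 4. Two longer proofs are given in full in the supplementary material.

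## 2 Convexity in median graphs

Graphs $G=(V,E)$ are finite, connected and unweighted, and have at least two vertices. Logarithms have base 2, and $[k]=\{1,\dots,k\}$.

The *interval* $I(x,y)$ consists of all vertices on shortest $x$-$y$-paths. A set is *convex* if it contains the interval between any two of its vertices. The *convex hull* $\sigma(X)$ is the smallest convex superset of $X$. For a convex set $C$, a *hull set* is a set $X$ with $\sigma(X)=C$, and $h(C)$ is the minimum size of one. We write $h=h(V)$ and denote the diameter by $d$.

A *halfspace* is a convex set with convex complement. We only consider halfspaces other than $\emptyset$ and $V$. They form the family $\mathcal H$, and $N=|\mathcal H|$. For $X\subseteq V$ and $y\in V$, let
$$\mathcal H(X)=\{H\in\mathcal H: H\cap X\ne\emptyset\},\qquad \mathcal H(y)=\mathcal H(\{y\}),\qquad \mathcal H_y(X)=\mathcal H(y)\cap\mathcal H(X).$$
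Since complements of halfspaces are convex, $\mathcal H(\sigma(X))=\mathcal H(X)$.

A graph is *median* if $I(x,y)\cap I(y,z)\cap I(z,x)$ is a single vertex for all $x,y,z$. Examples are Cartesian products of trees and covering graphs of distributive lattices. We use two classical properties of median graphs [van de Vel, 1993, Bandelt and Chepoi, 2008].

- **Separation ($S_4$).** For disjoint non-empty convex sets $A,B$, some halfspace contains $A$ and misses $B$.
- **Helly property.** Pairwise intersecting convex sets have a common vertex.

From now on, $G$ is median. By separation, a convex set $C$ is the intersection of the halfspaces containing it, and $y\in C$ holds if and only if $\mathcal H(y)\subseteq\mathcal H(C)$.

**Lemma 1.** *Let $C$ be a non-empty convex set and let $x\in V$.*

1. *There is a vertex $g_C(x)\in C$, the* gate *of $x$, that lies in every convex set containing $x$ and meeting $C$. In particular, a halfspace that contains $g_C(x)$ but not $x$ contains $C$.*
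2. *It holds that $h(C)\le h$ and $N\le 2hd$.*

*Proof.* For the first claim, apply the Helly property to $C$ and the convex sets in question. Applying the conclusion to the complement of a halfspace gives the consequence.

Let $R$ be a minimum hull set of $V$. Every halfspace contains some $v\in R$, and if it meets $C$, it also contains $g_C(v)$. Hence these gates form a hull set of $C$.

For an edge $uv$, at most one halfspace contains $u$ but not $v$. Indeed, if $H\not\subseteq H'$ both did, then $H$, $V\setminus H'$ and $\{u,v\}$ would violate the Helly property. Join one vertex of $R$ to the others by shortest paths. Every halfspace splits $R$ and so cuts one of the at most $hd$ edges on these paths. $\square$

## 3 Active learning of convex classes

A *convex labelling* is a map $\lambda:V\to\mathbb N$ for which every set $\lambda^{-1}(i)$ is convex. The non-empty ones are its *classes*, and $s(\lambda)$ is the sum of their hull numbers. The number of classes and $h$ are both at most $s(\lambda)$. The learner knows $G$, adaptively queries vertices for their labels, and must output $\lambda$.

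We first bound the number of convex labellings (Proposition 3, Theorem 4) and then turn such counts into learners (Theorem 5). This gives our main upper bound (Theorem 6) and a bound in terms of the number of classes (Corollary 7). Propositions 8 and 9 are the corresponding lower bounds.

### 3.1 Upper bounds on the query complexity

Our starting point is that the classes of a convex labelling cannot be chosen independently. Seen from a fixed vertex $y$, each class not containing $y$ is a small modification of a class closer to $y$. The reason is a parity argument at the corner of the class that faces $y$.

**Lemma 2.** *Consider a convex labelling of a median graph with at most $k$ classes, a vertex $y$, and a class $C$ with $y\notin C$. There are a class $D$ with $\mathcal H_y(C)\subsetneq\mathcal H_y(D)$ and a list of at most $\log k$ halfspaces with the following property. Deleting from $\mathcal H_y(D)$ all halfspaces contained in a member of the list leaves exactly $\mathcal H_y(C)$.*

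*Proof.* Let $g=g_C(y)$. Let $F_1,\dots,F_m$ be the inclusion-maximal halfspaces among those that contain $y$ and miss $C$. By separation, $m\ge1$.

For $S\subseteq[m]$, take $\mathcal H(g)$ and replace $V\setminus F_i$ by $F_i$ for each $i\in S$. We claim that the resulting family is pairwise intersecting. The sets $F_i$ share $y$, and the other members share $g$. Suppose a remaining $H\in\mathcal H(g)$ misses $F_i$, where $i\in S$. Then $V\setminus H$ strictly contains $F_i$. It contains $y$ but not $g$, so it misses $C$ by Lemma 1. This contradicts maximality.

By the Helly property, the family has a common vertex $g_S$. The family contains one halfspace of each complementary pair. Hence $g_S\in F_i$ if and only if $i\in S$, and every halfspace other than the $F_i$ and their complements contains all or none of the vertices $g_S$. The class $C$ contains $g_\emptyset=g$ and no other $g_S$.

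Let $D\ne C$ be a class containing some $g_S$, and put
$$P_D=\{i:D\subseteq F_i\},\qquad O_D=\{i:D\cap F_i=\emptyset\}.$$
As $D$ is an intersection of halfspaces, $g_S\in D$ holds exactly when $P_D\subseteq S\subseteq[m]\setminus O_D$.

Let $T\subseteq[m]$ be non-empty. The number of vertices $g_S$ with $S\subseteq T$ is even, and $C$ contains exactly one of them. Some other class $D$ therefore contains an odd number of them, which forces $T\setminus O_D=P_D$. A fixed $D$ satisfies this for $2^{|O_D|}$ sets $T$. Thus some $D$ has $(k-1)2^{|O_D|}\ge 2^m-1$, and so $m-|O_D|\le\log k$.

Take this $D$ and the list $(F_i)_{i\notin O_D}$. Every member of $\mathcal H_y(C)$ contains all $g_S$ and thus meets $D$. The inclusion is strict because $D$ meets some $F_i$. Every member of $\mathcal H_y(D)\setminus\mathcal H_y(C)$ lies in some $F_i$, which then meets $D$ and is on the list. No member of $\mathcal H_y(C)$ lies in any $F_i$. $\square$

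We call $D$ the *parent* of $C$ towards $y$. Following parents leads to the class of $y$. Doing this for each vertex of a hull set of $V$ gives a first count.

**Proposition 3.** *For $k\ge2$, a median graph has at most $2^{O(kh\log k\log N)}$ convex labellings $V\to[k]$.*

*Proof.* Fix a minimum hull set $R$ of $V$. For each $y\in R$ and each label, record that the label is unused, or that its class contains $y$, or else its parent and list. Each record takes $O(\log k\log N)$ bits. The records determine $\mathcal H_y(C)$ for every class $C$, hence also $\mathcal H(C)=\bigcup_{y\in R}\mathcal H_y(C)$, and hence $C$. $\square$

The product $kh$ can be much larger than $s(\lambda)$, already on trees. To get close to $s(\lambda)$, we would like to view each class only from the vertices of its own hull set. Those vertices are too expensive to describe. Instead, we describe a small sample of the halfspaces containing such a vertex, and prove that any vertex that fits the sample is a useful substitute. The supplementary material carries this out and proves the following.

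**Theorem 4.** *Let $G$ be a median graph, let $s\ge2$, and let $\Lambda_s$ be the set of convex labellings $\mu:V\to[s]$ with $s(\mu)\le s$. Then*
$$\log(1+|\Lambda_s|)\le s\cdot 2^{O(\sqrt{\log s})}\log^3N.$$

A count alone does not give a learner of the same cost. Verifying the majority hypothesis may take about $s$ queries, and a failed verification may only halve the number of hypotheses. We avoid this loss by giving each hypothesis a weight that grows with the verification work it still requires. Then a query that confirms the prediction also reduces the total weight.

Fix a non-empty family $\Lambda\subseteq\Lambda_s$. A labelling is *consistent* if it agrees with all answers so far. Let $K_i$ be the convex hull of the queried vertices with label $i$. A vertex is *covered* if it lies in some $K_i$. When a label $j$ is first seen, at a vertex $x_j$, we fix its set of *probes*
$$Y_j=\{g_H(x_j):H\in\mathcal H\}.$$
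Let $u_j$ be the number of uncovered vertices in $Y_j$. A seen label $j$ is *active* if $u_j>0$.

Put $\mathcal D(y,i)=\mathcal H(y)\setminus\mathcal H(K_i)$. This family is empty exactly when $y\in K_i$. Let $\ell=\log(1+N)$. For a consistent $\mu\in\Lambda$, write $h_j(\mu)=h(\mu^{-1}(j))$ and define
$$n_j(\mu)=\begin{cases}\sum_{y\in Y_j}\log\big(1+|\mathcal D(y,\mu(y))|\big)&\text{if $j$ has been seen,}\\ N\ell&\text{otherwise,}\end{cases}\qquad w(\mu)=\prod_{j\in[s]}\big(1+n_j(\mu)\big)^{16\ell h_j(\mu)}.$$
Probabilities refer to a consistent $\mu\in\Lambda$ drawn proportionally to $w(\mu)$. If a label has probability at least $3/4$ at $y$, it is the *prediction* $\hat\mu(y)$.

Suppose that every vertex has a prediction. For each active $j$, choose a median $\hat h_j\ge1$ of the random variable $h_j(\mu)$. A *task* is a triple $(j,y,H)$ in which $j$ is active, $y\in Y_j$ is uncovered and $H\in\mathcal D(y,\hat\mu(y))$. Its *mass* is
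$$\frac{\hat h_j}{u_j\,|\mathcal D(y,\hat\mu(y))|}.$$
The *gain* of a vertex $v$ is the total mass of the tasks with $\hat\mu(y)=\hat\mu(v)$ and $v\in H$.

---

**Algorithm 1:** Verification-weighted majority

**Input:** median graph $G$, family $\Lambda\subseteq\Lambda_s$, label oracle

1. **while** some vertex is uncovered and some $\mu\in\Lambda$ is consistent **do**
2. &emsp; **if** some vertex has no prediction **then** query it
3. &emsp; **else if** some vertex has an unseen label as its prediction **then** query it
4. &emsp; **else** query a vertex of maximum gain
5. **if** all vertices are covered **then return** the sets $K_i$ **else fail**

---

For a convex target, each $K_i$ lies in the class with label $i$. Any output is therefore correct, even if the target is not in $\Lambda$.

**Theorem 5.** *On a median graph and for non-empty $\Lambda\subseteq\Lambda_s$, Algorithm 1 stops after $O(\log|\Lambda|+s\log^2N)$ queries. It fails only if no member of $\Lambda$ is consistent.*

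*Proof.* Let $W$ be the total weight of the consistent members of $\Lambda$. No weight ever increases. Initially $W\le|\Lambda|(1+N\ell)^{16\ell s}$, and $W\ge1$ while the loop runs. It suffices to show that all but $s$ queries multiply $W$ by at most $7/8$.

A query in line 2 multiplies $W$ by at most $3/4$. A query that contradicts a prediction multiplies it by at most $1/4$. A query in line 3 that confirms the prediction reveals a new label in $[s]$, which happens at most $s$ times. It remains to treat a query in line 4 that confirms the prediction.

*Step 1: the prediction of an uncovered vertex is active.* Let $y$ be uncovered and let $i=\hat\mu(y)$. This label has been seen. Take a consistent $\mu$ with $\mu(y)=i$ and a halfspace $H\in\mathcal D(y,i)$. The class $\mu^{-1}(i)$ contains $x_i$ and meets $H$, so it contains the probe $g_H(x_i)$. This probe therefore lies in no $K_j$ with $j\ne i$. It is not in $K_i$ either, as $H$ misses $K_i$. So $i$ is active.

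*Step 2: some vertex has gain at least $1/4$.* The total mass of all tasks is $\sum_{j\text{ active}}\hat h_j$. By Step 1, this is positive, and there is an active $i$ such that the tasks with $\hat\mu(y)=i$ have mass at least $\hat h_i$. Consider only these tasks.

For each of them, the event that $\mu(y)=i$ and $h_i(\mu)\le\hat h_i$ has probability at least $1/4$. Hence there is a $\mu$ with $h_i(\mu)\le\hat h_i$ for which the tasks with $\mu(y)=i$ have mass at least $\hat h_i/4$. Their halfspaces all meet a fixed minimum hull set of $\mu^{-1}(i)$. So some vertex $v_0$ lies in the halfspaces of tasks of total mass at least $1/4$.

The set $M=\hat\mu^{-1}(i)$ is convex, since a vertex between two vertices of $M$ has label $i$ with probability at least $1/2$. The halfspaces just found contain $v_0$ and meet $M$, so they contain $g_M(v_0)$. This vertex has gain at least $1/4$.

*Step 3: a confirmation reduces $W$.* Suppose the queried vertex $v$ has the predicted label $i$. For uncovered $y$ with $\hat\mu(y)=i$, let $\alpha_y$ be the fraction of the members of $\mathcal D(y,i)$ that contain $v$. For such $y$ and active $j$ with $y\in Y_j$, put $a_{j,y}=\hat h_j\alpha_y/u_j$. The sum $a$ of these numbers is the gain of $v$, so $a\ge1/4$.

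We use twice that $\log\frac1{1-z}\ge z$ for $0\le z<1$. First, the query reduces $\log(1+|\mathcal D(y,i)|)$ by at least $\alpha_y/2$. Second, covered probes contribute nothing to $n_j(\mu)$, so $1+n_j(\mu)\le2\ell u_j$ for active $j$. Reducing $n_j(\mu)$ by $\Delta$ thus reduces $\log(1+n_j(\mu))$ by at least $\Delta/(2\ell u_j)$. For every $\mu$ that stays consistent, $\log w(\mu)$ therefore falls by at least
$$4\sum_{j,y}a_{j,y}\,\mathbf 1\big[\mu(y)=i,\ h_j(\mu)\ge\hat h_j\big]\ \ge\ X(\mu):=\sum_{j,y}\frac{a_{j,y}}a\,\mathbf 1\big[\mu(y)=i,\ h_j(\mu)\ge\hat h_j\big].$$
Here $0\le X\le1$ and $\mathbb EX\ge1/4$. Hence $W$ is multiplied by at most $\mathbb E\,2^{-X}\le1-\mathbb EX/2\le7/8$. $\square$

Combining the count with the learner gives our main result.

**Theorem 6.** *For every median graph of diameter $d$, there is a deterministic learner that identifies every convex labelling $\lambda$ with at most*
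$$s(\lambda)\cdot2^{O(\sqrt{\log s(\lambda)})}\cdot\log^3(2d)$$
*queries. The implied constant is absolute. The learner is given neither $s(\lambda)$ nor the number of classes.*

*Proof.* Run Algorithm 1 afresh with $\Lambda_s$ for $s=2,4,8,\dots$, skipping empty families, until a run succeeds. In each run, rename the labels $1,2,\dots$ in order of first appearance. Once $s\ge s(\lambda)$, some renaming of $\lambda$ in $\Lambda_s$ is consistent at all times, so the run succeeds. By Theorems 4 and 5, the total cost is $s(\lambda)\cdot2^{O(\sqrt{\log s(\lambda)})}\log^3N$. Finally, $N\le2hd\le2s(\lambda)d$, and powers of $\log s(\lambda)$ are absorbed by the second factor. $\square$

A labelling with at most $k$ classes has $s(\lambda)\le kh$ by Lemma 1. Applying Theorem 5 with $s=kh$ to the family in Proposition 3 gives a bound that can be evaluated on the unlabelled graph.

**Corollary 7.** *On a median graph, convex labellings with at most $k\ge2$ classes can be learned deterministically with $O(kh\log(hd)\log(khd))$ queries.*

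Grids, hypercubes and covering graphs of distributive lattices have $h=2$. For them, $O(k\log(2d)\log(kd))$ queries suffice.

### 3.2 Lower bounds

Theorem 6 is almost optimal for each labelling separately.

**Proposition 8.** *A learner that is correct on all convex labellings of a median graph makes at least $s(\lambda)$ queries on every convex labelling $\lambda$.*

*Proof.* Suppose that the queried vertices of some class $C$ do not form a hull set of $C$. Then some halfspace $H$ meets $C$ and contains none of them. Giving $C\cap H$ a new label yields a different convex labelling with the same answers. $\square$

Some dependence on the diameter is also needed. On a path, labellings with two classes have $s(\lambda)\le4$ but require $\log d$ queries in the worst case. Next, we show that the factor $kh$ in Corollary 7 cannot be improved in general, even if the number of classes is known.

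**Proposition 9.** *For all $p\ge2$ and $k\ge3$, there is a median graph with $h=p$ and $d=k$ on which learning convex labellings with exactly $k$ classes takes at least $p(k-1)-1$ queries in the worst case.*

*Proof.* Take the Cartesian product of a star with $p$ leaves and a path with $k-1$ vertices. Its diameter is $k$, and its convex sets are the products of convex sets. A set is therefore a hull set if and only if it uses every leaf and both ends of the path, so $h=p$.

Give label $i$ to the $i$-th copy of the star, and then change the label of one of the $p(k-1)$ leaf copies to $k$. All these labellings are convex. An adversary can avoid the answer $k$ until only one leaf copy is unqueried. $\square$

These graphs are bipartite. For $p=k^3$, they require $\Omega(k^4)$ queries, whereas $h+k^2\log d=O(k^3)$. The multi-class bound suggested by Thiessen and Gärtner [2021, supplementary Section 4] is thus false.

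### 3.3 Computational aspects

Algorithm 1 enumerates $\Lambda$, and we do not know how to implement it in polynomial time. For a *grid*, that is, a Cartesian product of paths, there is an efficient alternative. The classes are boxes. We sweep the grid from a random corner. With high probability, each newly found box then agrees in all but logarithmically many coordinates with a box that we already know.

**Theorem 10.** *There is a randomised learner that identifies every convex labelling of a grid in time polynomial in the diameter $d$ and the number $k$ of classes. For every $\varepsilon\in(0,1/2]$, with probability at least $1-\varepsilon$ it makes $O(k\log(kd/\varepsilon)\log^2(2d))$ queries.*

The running time is polynomial in $d$ although the grid may have $2^d$ vertices.

## 4 Discussion

**Previous bounds on graphs.** Thiessen and Gärtner [2021] learn $k$ convex classes on any graph with $O(|\mathcal S^*|k\log d)$ queries, where $\mathcal S^*$ is a minimum shortest path cover. On the $m$-dimensional hypercube, $|\mathcal S^*|\ge2^m/(m+1)$, while Corollary 7 gives $O(k\log(2m)\log(km))$. Bressan et al. [2021] recover several convex clusters on more general graphs, but use a margin and seed vertices. Bressan et al. [2025] treat two classes under the stronger monophonic convexity. Grippo et al. [2016] enumerate the convex $k$-partitions of a bipartite graph in polynomial time for fixed $k$. Our concern is the dependence on $k$.

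**Boxes and decision trees.** The leaves of a decision tree with threshold tests partition a grid into boxes. Theorem 10 recovers this partition when each query returns the identity of a leaf. Tramèr et al. [2016] use such queries for model extraction and search every feature at every leaf. Black et al. [2026] study arbitrary pools of $n$ points in $\mathbb R^m$. They obtain $O(km\log(1+n/(km)))$ expected queries for $k$ boxes and $2^{O(k)}(m+\log n)$ queries for decision trees, and they show that linear dependence on $m$ is necessary for worst-case pools. Our bounds need the full grid and do not apply to such pools. On the full grid, they are nearly linear in $k$ and polylogarithmic in the dimension and the side lengths.

**Generic exact learning.** Hegedűs [1995] and Hellerstein et al. [1996] bound query complexity by essentially the product of a certificate size and the logarithm of the number of hypotheses. Even with Theorem 4, such a product is at least quadratic in $s$. Theorem 5 replaces it by a sum, up to logarithmic factors. Its total-weight argument follows the weighted majority method of Littlestone and Warmuth [1994]. Bounds involving $\log|V|$ are easier to obtain, since a labelling is described by the hull sets of its classes. On a hypercube, however, $\log|V|$ equals $d$.

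**Counting partitions.** Alon et al. [2024] estimate the number of all partitions of a hypercube into subcubes. Proposition 3 bounds the number with at most $k$ parts by $2^{O(k\log k\log(2m))}$ in dimension $m$. Parity arguments for box partitions are well established, see Alon et al. [2002], and Lemma 2 belongs to this tradition.

## 5 Conclusion and future work

On median graphs, the number of queries needed to learn a convex labelling with an unknown number of classes equals its verification cost $s$, up to a factor $2^{O(\sqrt{\log s})}\log^3(2d)$. In particular, the number of adjacent pairs of classes does not enter the bound.

We do not know whether $2^{O(\sqrt{\log s})}$ can be replaced by a power of $\log s$. This factor arises only in Lemma 12. It is also open whether polynomial time is possible on all median graphs, and how far the Helly property can be relaxed.

# Supplementary: Proof details

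## A Proof of Theorem 4

We encode a labelling $\lambda\in\Lambda_s$ for a decoder that knows $G$ and $s$. Write $C_i=\lambda^{-1}(i)$ and $q=\lceil\sqrt{\log s}\,\rceil$.

The decoder maintains families $\mathcal K_i\subseteq\mathcal H(C_i)$ for $i\in[s]$, initially empty. A pair $(i,H)$ with $H\in\mathcal H(C_i)\setminus\mathcal K_i$ is *missing*, and it is *revealed* when $H$ is added to $\mathcal K_i$. Once no pair is missing, $\lambda$ is determined. The *deficit* of label $i$ at a vertex $y$ is
$$\operatorname{def}_i(y)=|\mathcal H_y(C_i)\setminus\mathcal K_i|.$$
All messages can be made self-delimiting at the cost of a constant factor.

We first show that a large deficit at a vertex known to the decoder can be reduced cheaply.

**Lemma 11.** *Suppose the decoder knows $y$, and $\operatorname{def}_i(y)=z\ge1$. For some integer $b\ge1$, a message of $O(b\log s\log N)$ bits reveals at least $bz/(1+\ln s)$ pairs.*

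*Proof.* Let $D_0=C_i,D_1,\dots,D_{r-1}$ be the chain of parents towards $y$, ending at the class of $y$. These classes are distinct, so $r\le s$. For $j<r$, let $\mathcal L_j$ be the decoder's family for $D_j$, intersected with $\mathcal H(y)$. Put $\mathcal L_r=\mathcal H(y)$, and assign the empty list to the step from $r$ to $r-1$.

Let $Z=\mathcal H_y(C_i)\setminus\mathcal K_i$ and $f_j=|Z\cap\mathcal L_j|/z$. Then $f_0=0$ and $f_r=1$. For $1\le b\le r$, put
$$m_b=\frac1b\sum_{j<b}f_j,\qquad c_b=f_b-m_b.$$
We have $m_1=0$ and $m_{b+1}=m_b+c_b/(b+1)$. Hence
$$1=c_r+m_r=c_r+\sum_{b=1}^{r-1}\frac{c_b}{b+1},$$
and some $b$ has $c_b\ge1/(1+\ln s)$.

Send $b$, the labels of $D_0,\dots,D_b$, and the lists of Lemma 2 for the $b$ steps between them. If $b=r$, a special symbol replaces the last label. Starting from $\mathcal L_b$, the decoder performs the deletions prescribed by the lists. For each $j<b$, it obtains a subfamily of $\mathcal H_y(D_j)$ and adds it to its family for $D_j$.

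No member of $Z$ is ever deleted, because $Z\subseteq\mathcal H_y(D_0)$. Each subfamily therefore contains $Z\cap\mathcal L_b$. At least $\sum_{j<b}(f_b-f_j)z=bc_bz$ pairs are revealed. $\square$

The next lemma supplies such a vertex. Its description may be long, but then it serves proportionally many labels.

**Lemma 12.** *Let $\delta=\max_{i,u}\operatorname{def}_i(u)\ge1$. For some integer $t\ge1$, a message of $t\cdot2^{O(q)}\log^2N$ bits determines a vertex $y$ at which at least $t$ labels have deficit at least $4^{-q}\delta$.*

*Proof.* Let $(i_0,u)$ attain the maximum, and let $Z=\mathcal H_u(C_{i_0})\setminus\mathcal K_{i_0}$. For $\mathcal T\subseteq\mathcal H$, write $Z[\mathcal T]=|Z\cap\mathcal T|/\delta$, and likewise for other families of size $\delta$. Put
$$\gamma_j=4^{-j},\qquad\eta=\frac{4^{-q}}{2q+3}.$$

*Choosing the labels.* For $0\le j\le q$, let
$$T_j=\big\{i\in[s]:\ Z[\mathcal H(C_i)]\ge1-j\eta\ \text{ and }\ Z[\mathcal K_i]\le1-\gamma_j\big\}.$$
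Then $i_0\in T_0\subseteq T_1\subseteq\dots\subseteq T_q$ and $|T_q|\le s\le2^{q^2}$. So there is a $j<q$ with $|T_{j+1}|\le2^q|T_j|$. Fix this $j$ and put $t=|T_j|$.

*The message.* A *test* is either one of the families $\mathcal K_i$, or the family of all halfspaces contained in at least one member of a given list of at most $2^qt$ halfspaces. There are at most $\tau=s+(N+1)^{2^qt}$ tests.

Draw $\lceil2\eta^{-2}\ln(4\tau)\rceil$ members of $Z$ independently and uniformly. By Hoeffding's inequality and a union bound, with positive probability the sample frequency of every test $\mathcal T$ is within $\eta/2$ of $Z[\mathcal T]$. Send $\delta$, $t$ and such a sample. This takes $t\cdot2^{O(q)}\log^2N$ bits.

The decoder considers all pairs $(y,Z')$ with $Z'\subseteq\mathcal H(y)$ and $|Z'|=\delta$, in a fixed order. It takes the first pair for which $Z'[\mathcal T]$ is within $\eta/2$ of the sample frequency for every test. Such a pair exists, since $(u,Z)$ is one. Thus
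$$|Z[\mathcal T]-Z'[\mathcal T]|\le\eta\quad\text{for every test }\mathcal T.\tag{1}$$

Fix $i\in T_j$. We show that $C_i$ meets many more members of $Z'$ than $\mathcal K_i$ contains. Let $x=g_{C_i}(u)$. Every member of $Z$ that meets $C_i$ contains $x$, so $Z[\mathcal H(x)]\ge1-j\eta$. For $H\in Z'$, let
$$e(H)=\lambda(g_H(x)).$$
If $e(H)=i$, then $H$ meets $C_i$. We bound the number of other $H$ using three claims.

*Claim (a): for every $H\in Z'$, we have $Z[\mathcal H(C_{e(H)})]\ge1-(j+1)\eta$.*

All members of $Z'$ contain $y$, so none is contained in $V\setminus H$. By (1), at most an $\eta$-fraction of $Z$ misses $H$. Every member of $Z$ that contains $x$ and meets $H$ contains $g_H(x)\in C_{e(H)}$. This proves the claim.

*Claim (b): if $J$ is a set of at most $2^qt$ labels different from $i$, then at most $q\eta\delta$ members $H$ of $Z'$ have $e(H)\in J$.*

For each used label $e\in J$, choose a halfspace $F_e$ that contains $C_e$ and misses $C_i$. If $e(H)=e$, then $F_e$ contains $g_H(x)$ but not $x$, so $H\subseteq F_e$ by Lemma 1. The members of $Z$ contained in some $F_e$ miss $C_i$, so they make up at most a $j\eta$-fraction of $Z$. By (1), the corresponding fraction of $Z'$ is at most $(j+1)\eta\le q\eta$.

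*Claim (c): if $H,H'\in Z'$ and $e(H)\ne e(H')$, then $C_{e(H)}$ misses $H'$ or $C_{e(H')}$ misses $H$.*

The set $H\cap H'$ contains $y$, so $v=g_{H\cap H'}(x)$ is defined. Suppose that $C_{e(H)}$ meets $H'$. By the Helly property, it meets $H\cap H'$. Let $F$ be any halfspace containing $C_{e(H)}$. If $x\in F$, then $v\in F$ by Lemma 1. If $x\notin F$, then $H\subseteq F$ by the same lemma, and again $v\in F$. Hence $v\in C_{e(H)}$. Symmetrically, if $C_{e(H')}$ meets $H$, then $v\in C_{e(H')}$. The two classes are disjoint, which proves the claim.

*Counting.* Let $Y=\{H\in Z':e(H)\notin T_{j+1}\}$. For $H\in Y$, Claim (a) and the definition of $T_{j+1}$ give $Z[\mathcal K_{e(H)}]>1-\gamma_{j+1}$. By (1), the class $C_{e(H)}$ then misses at most $(\gamma_{j+1}+\eta)\delta$ members of $Z'$.

Count the ordered pairs in $Y$. Since $i\in T_{j+1}$, Claim (b) applies to the pairs with $e(H)=e(H')$. Claim (c) applies to all other pairs. We obtain
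$$|Y|^2\le|Y|\,q\eta\delta+2|Y|(\gamma_{j+1}+\eta)\delta,$$
and hence $|Y|\le(2\gamma_{j+1}+(q+2)\eta)\delta$.

By Claim (b) with $J=T_{j+1}\setminus\{i\}$, at most $q\eta\delta$ further members of $Z'$ have $e(H)\ne i$. Therefore
$$Z'[\mathcal H(C_i)]\ge1-2\gamma_{j+1}-(2q+2)\eta.$$
On the other hand, $i\in T_j$ and (1) give $Z'[\mathcal K_i]\le1-\gamma_j+\eta$. Subtracting,
$$\frac{\operatorname{def}_i(y)}\delta\ \ge\ \gamma_j-2\gamma_{j+1}-(2q+3)\eta\ =\ 2\gamma_{j+1}-4^{-q}\ \ge\ 4^{-q}.\qquad\square$$

*Proof of Theorem 4.* We encode in rounds until no pair is missing. At the start of a round, let $m\ge1$ be the number of missing pairs and $\delta$ the maximum deficit. Every halfspace meeting $C_i$ contains a vertex of a fixed minimum hull set of $C_i$. Hence
$$m\le\sum_ih(C_i)\,\delta\le s\delta.$$

First send the message of Lemma 12, which determines $y$. Then apply Lemma 11 repeatedly, each time to a label with deficit at least $4^{-q}\delta/2$ at $y$, until there is no such label. Let $\rho$ be the number of pairs revealed in the round.

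The deficits of $t$ labels have each fallen by at least $4^{-q}\delta/2$. So $t\le2\cdot4^q\rho/\delta$, and the first message has at most $(\rho/\delta)\,2^{O(q)}\log^2N$ bits. By Lemma 11, the other messages together have $O((\rho/\delta)\,4^q\log^2s\log N)$ bits. Thus the length $B$ of the round satisfies
$$B\le Q\rho/\delta\le sQ\rho/m,\qquad\text{where }Q=2^{O(q)}\log^2N.$$

Initially at most $sN$ pairs are missing, and each round replaces $m$ by $m-\rho$. The sum of $\rho/m$ over all rounds is therefore at most $\sum_{r=1}^{sN}1/r\le1+\ln(sN)$. The whole encoding has at most
$$sQ(1+\ln(sN))\le s\cdot2^{O(q)}\log^3N$$
bits. It determines $\lambda$, which proves the theorem. $\square$

## B Proof of Theorem 10

Let the grid be $[p_1]\times\dots\times[p_m]$ with all $p_t\ge2$, so that $\sum_tp_t\le2d$. Write $B_t$ for the $t$-th side of a box $B$. Let $\Delta(A,B)$ be the number of coordinates $t$ with $A_t\ne B_t$.

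**The learner.** For each seen label $i$, the learner keeps a box $K_i$ inside the class $C_i$. It also keeps facts stating that a value is, or is not, in a given side of $C_i$. A vertex is covered if it lies in some $K_i$. While there is an uncovered vertex, the learner performs the following round.

1. Orient each coordinate independently and uniformly at random. Query the lexicographically first uncovered vertex $x$, obtaining a label $i$. Record for each $t$ that $x_t$ is in the $t$-th side of $C_i$.
2. If $i$ is new, let $\mathcal A$ consist of the whole grid and the current boxes $K_j$. Fix the weights $w_i(B)=\sum_{A\in\mathcal A}(2d)^{-2\Delta(A,B)}$ on all boxes $B$.
3. Consider a random box $B$, drawn proportionally to $w_i$ among those satisfying the facts for $i$. Let $M_t=\{a:\Pr[a\in B_t]>1/2\}$. This is an interval, since every $B_t$ is an interval containing $x_t$. Query two opposite corners of $M=\prod_tM_t$.
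4. If both have label $i$, set $K_i=M$, record all values in its sides as present, and end the round. Otherwise, run binary search on a shortest path from $x$ to a corner with another label. This finds an edge leaving $C_i$, and hence a value in some $M_t$ that is absent from that side of $C_i$. Record this and return to step 3.

The learner stops when all vertices are covered, so its output is correct. Each round creates a box $K_i$ or increases its diameter. There are thus at most $k(d+1)$ rounds.

**New classes are close to known boxes.** Suppose a round finds a new class $C$. Reflect the coordinates so that the chosen orientations are increasing. Since all of $C$ is uncovered, $x$ is its smallest corner.

For $f:\mathbb Z^m\to\mathbb R$, let $\partial f(x)=\sum_{S\subseteq[m]}(-1)^{|S|}f(x-\mathbf 1_S)$. If $f$ is the indicator of the uncovered vertices, then $\partial f(x)=1$ by the choice of $x$. This $f$ is the indicator of the grid minus those of the disjoint boxes $K_j$. Hence some $A\in\mathcal A$ has
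$$\partial\mathbf 1_A(x)=\prod_t\big(\mathbf 1[x_t\in A_t]-\mathbf 1[x_t-1\in A_t]\big)\ne0.$$

Call $a-\frac12$ and $b+\frac12$ the boundary points of the side $\{a,\dots,b\}$. We have shown that, in every coordinate, the first boundary point of the side of $C$ is a boundary point of the side of $A$. Different sides share at most one boundary point. For a fixed pair $(A,C)$, this event therefore has probability at most $2^{-\Delta(A,C)}$ over the orientations.

There are at most $k^2$ such pairs in each round, and they are determined before the orientations are drawn. Put $L=\lceil\log(k^3(d+1)/\varepsilon)\rceil$. With probability at least $1-\varepsilon$, every class $C_i$ is within distance $L$ of a member of $\mathcal A$ when it is found. In that case $w_i(C_i)\ge(2d)^{-2L}$.

**Number of queries.** The total initial weight for a label is at most
$$k\prod_t\Big(1+\frac{p_t^2}{4d^2}\Big)\le ek.$$
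Between two consecutive executions of step 3 for label $i$, the learner records either that a value in some $M_t$ is absent or that a value outside some $M_t$ is present. In both cases the weight of the admissible boxes at least halves. The box $C_i$ stays admissible. Step 3 is therefore executed $O(L\log(2d))$ times per label, and each execution accounts for $O(\log(2d))$ queries. This gives the stated bound.

**Running time.** The first uncovered vertex can be found coordinate by coordinate by comparing volumes, because the boxes $K_j$ are disjoint. Each $w_i$ is a sum of at most $k$ product weights, and each fact concerns a single coordinate, so the probabilities in step 3 can be computed in polynomial time. Finally, $\Delta\le m\le d$ always holds, so the number of steps is polynomial in $k$ and $d$ for every outcome of the random choices. $\square$
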